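# When Multiplicative Censoring Is Exactly a Loss of Data: A Classification of Scale Families

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study independent observations from the GARCH-type model $Z=UY$, where $U$ and $Y$ are independent positive variables and the only unknown is the scale $\theta\in(0,\infty)$ of $Y$. We ask when $m$ observations of $Z$ are statistically equivalent to $n<m$ observations of $Y$. If $U$ has a density, this happens only for lognormal pairs and for powers of gamma–beta pairs. No assumption on the law of $Y$ is needed. The result follows from a theorem about arbitrary observation schemes. A scale family whose log-density is integrable on some interval admits a sample size strictly between $0$ and $1$ if and only if it is lognormal, generalized gamma or a power law. Under the same condition, these are the only infinitely divisible scale experiments. We also determine, in the same setting, when censored and uncensored data have a single exchange rate.

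**Keywords:** Multiplicative Censoring; Weighted Distribution; Statistical Evidence; Comparison of Experiments; Infinite Divisibility; Mean-Periodic Functions

## 1. Introduction

Let $Z_1,Z_2,\dots$ be independent copies of

$$Z=UY, \tag{1}$$

where $U$ and $Y$ are independent and positive, and the law of $U$ is known. The variable $Y$ has the weighted density

$$f_Y(y)=\frac{w(y)f(y/\theta)}{\int_0^\infty w(x)f(x/\theta)\,dx}, \tag{2}$$

with $f$ and $w$ known and $\theta>0$ unknown. This is the independent, parametric form of the model of Abbaszadeh and Emadi [1]. To find out when the censoring destroys data, they compare the evidence that $Z$ and $Y$ supply for

$$H_1:\theta=\theta_1\qquad\text{against}\qquad H_2:\theta=\alpha\theta_1. \tag{3}$$

Their example has a property that they do not discuss. When $w=1$, $Y$ is Gamma$(2,\theta)$ and $U$ is uniform, $Z$ is exponential. Two censored observations are then equivalent to one uncensored observation in every decision problem, so exactly half of the data is lost.

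Our goal is to find all the cases in which the loss is an exact fraction $\rho\in(0,1)$ of the sample, rational or not. Theorem 3.1 allows any observation scheme in place of (1), for instance further weighting, rounding or truncation. It assumes only that $w$ is bounded above and away from zero and that $\log f$ is integrable on one interval. It shows that $f$ must be lognormal, generalized gamma or a power law. For $w=1$, Theorem 3.2 lists all the pairs $(Y,U)$, with no condition on $Y$ when $U$ has a density.

These three families are known from the theory of one-dimensional sufficient statistics, due to Dynkin [2], Ferguson [3] and Pfanzagl [4]. That theory is the closest earlier work. Under regularity conditions, it treats the case in which several observations from a scale family reduce to one, which corresponds to $\rho=1/m$. For other values of $\rho$, no such statistic is given. An equivalence between three censored and two uncensored observations, for example, yields only a two-dimensional one, and an irrational $\rho$ yields no relation between finite samples.

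The divisibility of the three families is classical; see Lukacs [5] for the gamma–beta case. Infinitely divisible experiments are studied in [6,7], and recipes for splitting one observation into independent parts are given in [8]. Large-sample comparison for finitely many parameter values is treated in [9,10]. To our knowledge, the converse proved here is new.

The proof borrows three ideas. The moment argument on a cone follows Shanbhag's treatment of fractional Wishart laws [11]. The sign of a mixed difference is used as in the theory of max-infinite divisibility [12]. Mean-periodic functions [13,14] take the place of smoothness assumptions.

Section 2 contains the assumptions and the cited tools. Section 3 states the results, Section 4 translates them into statements about evidence, and Section 5 gives the proofs.

## 2. Assumptions and Experiments

### 2.1. Assumptions

We work on the logarithmic scale. Put $t=\log\theta$, $p(x)=e^xf(e^x)$, $p_t(x)=p(x-t)$ and $\ell=\log p$, and write $w(x)$ for $w(e^x)$. The uncensored experiment is $\mathcal P=(P_t)_{t\in\mathbb R}$, where

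$$P_t(dx)=\frac{p_t(x)w(x)}{c(t)}\,dx,\qquad c(t)=\int p_tw\,dx .$$

We use two conditions.

- **(A1)** The function $w$ is measurable and $0<\inf w\le\sup w<\infty$.
- **(A2)** The function $\ell$ is integrable on at least one interval of positive length.

Condition (A2) holds as soon as $p$ is continuous and positive at a single point. Nothing further is assumed about the support, smoothness or tails of $p$.

### 2.2. Hellinger Transforms and Fractions

Let $\mathcal Q=(Q_t)_{t\in\mathbb R}$ be a family of laws on any measurable space, and let $\mathcal Q^m$ be the experiment of $m$ independent observations. For a finitely supported probability $\pi$ on $\mathbb R$, the Hellinger transform is

$$H_{\mathcal Q}(\pi)=\int\prod_{t\in\operatorname{supp}\pi}(dQ_t)^{\pi(t)}.$$

Write $\mathcal Q\succeq\mathcal P$ if the Bayes risk under $\mathcal Q$ is at most that under $\mathcal P$ in every problem with finitely many parameter values and actions. Two experiments are *equivalent* if this holds in both directions. The following facts are standard [6,15]:

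- $H_{\mathcal Q^m}=H_{\mathcal Q}^m$;
- $\mathcal Q\succeq\mathcal P$ implies $H_{\mathcal Q}\le H_{\mathcal P}$;
- two experiments are equivalent if and only if their Hellinger transforms agree.

We call $\mathcal Q$ a **$\rho$-fraction** of $\mathcal P$ if

$$H_{\mathcal Q}=H_{\mathcal P}^{\rho}. \tag{4}$$

For $\rho=n/m$, this says exactly that $\mathcal Q^m$ and $\mathcal P^n$ are equivalent.

We need two theorems from analysis.

- **Schwartz's theorem** [13,14]. Give $C(\mathbb R,\mathbb C)$ the topology of locally uniform convergence. Every closed translation-invariant subspace is the closed linear span of the monomials $x^je^{zx}$, with $j\ge0$ an integer and $z\in\mathbb C$, that it contains.
- **Landau's theorem** [16, Chapter II, Theorem 5b]. If the Laplace transform of a positive measure on a half-line has a finite abscissa of convergence, then that real point is a singularity of the transform.

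## 3. Fractions and Results

Up to and including Proposition 3.2, assume (A1) and let $\mathcal Q$ be a $\rho$-fraction of $\mathcal P$ with $0<\rho<1$.

The map $t\mapsto P_t$ is continuous in total variation. By (4) for two-point $\pi$, so is $t\mapsto Q_t$. Hence $\mathcal Q$ is dominated by a probability $\mu$ and has jointly measurable densities. Put $q_t=c(t)^\rho\,dQ_t/d\mu$. For a compactly supported probability $\pi$, define the geometric means

$$p_\pi=\exp\int\log p_t\,\pi(dt),\qquad q_\pi=\exp\int\log q_t\,\pi(dt).$$

They are integrable by Jensen's inequality.

Let $O$ be the open set of points near which $\ell$ is integrable. For a compact interval $J$ of positive length, let $\pi_J$ be the uniform law on $J$, and set

$$A_J=\{x:x-J\subset O\},\qquad B_J=\{q_{\pi_J}>0\}.$$

**Lemma 3.1** *Let $\pi$ be a compactly supported probability. Then $p_\pi$ is an $L^1$ limit of functions $p_{\pi'}$ with $\pi'$ finitely supported, and*

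$$\int q_\pi\,d\mu=\Big(\int p_\pi w\,dx\Big)^\rho, \tag{5}$$

$$\int_{B_J}q_\pi\,d\mu=\Big(\int_{A_J}p_\pi w\,dx\Big)^\rho. \tag{6}$$

**Proposition 3.1** *If (A2) holds and $O\ne\mathbb R$, then $p$ is an exponential density, up to translation and reflection.*

Now suppose that $O=\mathbb R$. Let $V$ be the closure in $C(\mathbb R,\mathbb R)$ of

$$\Big\{c+\ell*\varphi:\ c\in\mathbb R,\ \varphi\in C_c^\infty(\mathbb R),\ \int\varphi=0\Big\}.$$

This space is translation invariant. Call a law $M$ *admissible* if it is a limit in total variation of laws proportional to $p_\pi w\,dx$ with $\pi$ finitely supported. By Lemma 3.1, compactly supported $\pi$ may be used as well.

**Lemma 3.2** *Let $O=\mathbb R$, let $M$ be admissible, and let $v=(v_1,\dots,v_k)\in V^k$. There is a random vector $S\in\mathbb R^k$ such that, whenever $\langle\xi,v\rangle$ is essentially bounded below under $M$,*

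$$\mathbb E\,e^{-\rho\langle\xi,S\rangle}=\Big(\int e^{-\langle\xi,v\rangle}dM\Big)^\rho
\quad\text{and}\quad
\langle\xi,S\rangle\ge\operatorname*{ess\,inf}_M\langle\xi,v\rangle\ \text{ a.s.} \tag{7}$$

**Lemma 3.3** *Let $O=\mathbb R$. Neither of the following can occur.*

*(a) There are $C^2$ functions $u,v\in V$, an admissible law $M$ carried by an interval $I$, and an interior point $x_0$ of $I$ such that:*

- *the density of $M$ is bounded away from zero near $x_0$;*
- *outside each neighborhood of $x_0$, the function $v-v(x_0)$ has a positive lower bound on $I$;*
- *$u'(x_0)\neq0$, and $|u|\le C(1+v-v(x_0))$ on $I$ for some constant $C$.*

*(b) The space $V$ contains $e^{ax}$, $e^{ax}\cos bx$ and $e^{ax}\sin bx$ for some $a\in\mathbb R$ and $b\ne0$.*

**Proposition 3.2** *If $O=\mathbb R$, then $\ell$ is a quadratic polynomial or has the form $c_0+c_1x+c_2e^{ax}$ with $a\neq 0$.*

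**Theorem 3.1 (Scale families with a fraction)** *Assume (A1) and (A2). Suppose that some experiment is a $\rho$-fraction of $\mathcal P$ for some $\rho\in(0,1)$. Then $p$ is the density of $x_0+\sigma W$ for some $x_0\in\mathbb R$ and $\sigma\ne0$, where $W$ is one of the following:*

1. *a standard normal variable;*
2. *the logarithm of a Gamma$(\nu)$ variable, with $\nu>0$;*
3. *a standard exponential variable.*

*Conversely, when $w=1$, each of these families has a $\rho$-fraction for every $\rho>0$.*

In particular, let $w=1$ and assume (A2). If one observation is equivalent to $k\ge2$ independent, identically distributed pieces for a single $k$, then this is so for every $k$. The infinitely divisible location experiments satisfying (A2) are exactly the three listed.

The next statement shows that no further unknown parameter can be allowed.

**Corollary 3.1** *Let $\mathfrak F$ be a set of densities on $\mathbb R$ that is closed under translation and whose members all satisfy (A2). If the experiment $(p\,dx)_{p\in\mathfrak F}$ has a $\rho$-fraction with $0<\rho<1$, then $\mathfrak F$ consists of the translates of a single density from Theorem 3.1.*

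We now return to the model (1), with $w=1$.

**Theorem 3.2 (Exact loss of data)** *Let $Y$ and $U$ be independent positive variables. Assume either that $U$ has a density, or that $\log Y$ has a density satisfying (A2). Let $\mathcal P$ and $\mathcal Q$ be the experiments of observing $\theta Y$ and $\theta UY$, $\theta>0$, and let $0<\rho<1$.*

*Then $\mathcal Q$ is a $\rho$-fraction of $\mathcal P$ if and only if $(Y,U)$ has the law of $(c_1Y_0^\sigma,c_2U_0^\sigma)$ for some $c_1,c_2>0$ and $\sigma\ne0$, where $Y_0$ and $U_0$ are independent and given by one row of this table.*

| | $Y_0$ | $U_0$ |
|---|---|---|
| 1 | $\log Y_0\sim N(0,1)$ | $\log U_0\sim N(0,\rho^{-1}-1)$ |
| 2 | Gamma$(\nu)$ | Beta$(\rho\nu,(1-\rho)\nu)$ |
| 3 | Uniform$(0,1)$ | $1$ with probability $\rho$, otherwise Beta$(\rho,1)$ |

*The third row cannot occur when $U$ has a density.*

In several dimensions we prove a narrower statement. Its growth condition excludes the second and third families.

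**Proposition 3.3** *Let $p$ be a density on $\mathbb R^d$ with $\int|\log p(x)|(1+|x|)^{-d-4}dx<\infty$, and let $0<\rho<1$. The location family of $p$ has a $\rho$-fraction if and only if $p$ is Gaussian.*

We do not know whether (A2) can be removed from Theorem 3.1 for arbitrary observation schemes.

## 4. Statistical Evidence

### 4.1. Expected True Evidence

Let $g_1,g_2$ be the densities of the data under two hypotheses, and put $\eta=g_1/(g_1+g_2)$. The measure of expected true evidence used in [1,17] is

$$\boldsymbol{abc}=\mathbb E_1\eta-\mathbb E_2\eta=\frac12\int\frac{(g_1-g_2)^2}{g_1+g_2}. \tag{8}$$

We allow each hypothesis to be a finitely supported prior on $\theta$, so that $g_i$ is the corresponding mixture of sample densities. The test (3) is the case of two point masses.

**Theorem 4.1** *In the setting of Theorem 3.2, let $m>n\ge1$. The value of $\boldsymbol{abc}$ for $m$ censored observations equals its value for $n$ uncensored observations, for every pair of such hypotheses, if and only if $(Y,U)$ appears in Theorem 3.2 with $\rho=n/m$.*

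The proof uses mixture hypotheses. We make no claim that equality for the simple tests (3) alone is enough.

### 4.2. Measuring the Loss

One might expect exact equivalence to be too strict, and a single exchange rate to emerge in large samples. Define

$$R_+=\inf\{m/n:\mathcal Q^m\succeq\mathcal P^n\},\qquad R_-=\sup\{m/n:\mathcal P^n\succeq\mathcal Q^m\},$$

with $\inf\emptyset=\infty$. Thus $R_+$ is the number of censored observations needed to replace an uncensored one, and $R_-$ is the number that an uncensored one can replace.

**Theorem 4.2** *In the setting of Theorem 3.2, suppose that $U$ is not constant. For the pairs listed there, $R_-=R_+=1/\rho$. For every other pair, either $R_+=\infty$ or $R_-<R_+$.*

**Example 1.** Let $U$ be uniform on $(0,1)$. Only the second row can apply, with $\sigma>0$ and $U_0=U^{1/\sigma}\sim\text{Beta}(\sigma,1)$. Hence the censoring keeps exactly a fraction $\rho$ of the data if and only if, up to scale,

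$$Y=G^{\rho/(1-\rho)},\qquad G\sim\text{Gamma}\big(1/(1-\rho)\big).$$

The Gamma$(2)$ law of [1] is therefore the only law for which uniform censoring loses exactly half of the data. The ratio tabulated in [1] equals $A(n,\alpha)/A(2n,\alpha)$, where $A(k,\alpha)$ is the value of (8) for $k$ exponential observations.

**Example 2.** Let $U$ be the absolute value of a normal variable, or a product of two or more independent uniform variables (compare [18]). The first has support $(0,\infty)$ and is not lognormal. The Mellin transform of the second has a multiple pole, which no noise law in the table has. So for these noises the loss is not an exact fraction of the sample, whatever the law of $Y$.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may vary between occurrences.

**Proof of Lemma 3.1.** For finitely supported $\pi$, (5) restates (4). For general $\pi$, draw $t_1,t_2,\dots$ independently from $\pi$, and let $\pi_k$ be the empirical law of the first $k$ draws.

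We use the strong law of large numbers, which allows the mean $-\infty$, and Fubini's theorem. Almost surely, $p_{\pi_k}\to p_\pi$ and $q_{\pi_k}\to q_\pi$ almost everywhere. These geometric means are bounded by the corresponding arithmetic means. The latter converge almost everywhere, and their integrals converge to the integrals of their limits. Generalized dominated convergence gives convergence in $L^1$, and (5) follows.

Apply (5) to $(1-\varepsilon)\pi+\varepsilon\pi_J$. As $\varepsilon\downarrow0$,

$$q_\pi^{1-\varepsilon}q_{\pi_J}^\varepsilon\to q_\pi\mathbf 1_{B_J},$$

with domination by $q_\pi+q_{\pi_J}$. The same holds for $p$.

It remains to identify $\{p_{\pi_J}>0\}$. Since $\ell_+\le p$, this is the set of $x$ such that $\ell$ is integrable on $x-J$. It contains $A_J$. At any other point of it, an endpoint of $x-J$ is an endpoint of a component of $O$, and there are only countably many such $x$. This proves (6). ∎

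**Proof of Proposition 3.1.** Outside a null set, $B_J$ is the event $\int_J\log q_t\,dt>-\infty$. Hence $B_J$ shrinks as $J$ grows, and $B_{[-s,r]}=B_{[-s,0]}\cap B_{[0,r]}$.

*1. The set $O$ is a half-line.* By (A2), $O$ is not empty. If it is neither $\mathbb R$ nor a half-line, then it has a component with a finite left endpoint and a component with a finite right endpoint. These may be the same component.

For $x\in O$, let $D_-(x),D_+(x)\in(0,\infty]$ be the distances from $x$ to the left and right ends of its component. For $r,s>0$, put

$$F(r,s)=\int_O\mathbf 1\{D_->r,\ D_+>s\}\,pw\,dx.$$

Write $\Delta F=F(r,s)-F(r+\delta,s)-F(r,s+\delta)+F(r+\delta,s+\delta)$. By (6) with $\pi$ the point mass at $0$,

$$F(r,s)^\rho=\int_{B_{[0,r]}\cap B_{[-s,0]}}q_0\,d\mu,\qquad\text{so}\qquad\Delta(F^\rho)\ge0. \tag{9}$$

The sum $D_-+D_+$ is constant on each component of $O$. In the finite quadrant, the image of $pw\,dx$ under $(D_-,D_+)$ is therefore carried by countably many lines. By the differentiation theorem for singular measures, $\Delta F=o(\delta^2)$ at almost every $(r,s)$.

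Put $d_1=F(r,s)-F(r+\delta,s)$ and $d_2=F(r,s)-F(r,s+\delta)$. Both tend to zero with $\delta$. Since $p>0$ almost everywhere on $O$, the two chosen components give $d_1,d_2\ge c\delta$ for small $\delta$, at almost every sufficiently small $(r,s)$. Also $F(r,s)>0$ there. At such a point, Taylor's formula gives

$$\Delta(F^\rho)=\rho(\rho-1)F(r,s)^{\rho-2}d_1d_2\,(1+o(1))+o(\delta^2).$$

This is negative for small $\delta$, contrary to (9).

*2. The density is exponential.* After a translation and a reflection, we may take $O=(0,\infty)$. Then $A_J=(\max J,\infty)$. Fix $t>0$ and put

$$G_j(y)=\int_y^\infty p^{1-j/2}p_t^{j/2}\,w\,dx>0,\qquad j=0,1,2.$$

For $E=B_{[y-1,y]}\setminus B_{[y-1,y+\delta]}$, Equation (6) gives

$$\int_Eq_0^{1-j/2}q_t^{j/2}\,d\mu=G_j(y)^\rho-G_j(y+\delta)^\rho.$$

By the Cauchy–Schwarz inequality, the square of this expression for $j=1$ is at most the product of those for $j=0$ and $j=2$. Divide by $\delta^2$ and let $\delta\downarrow0$. For almost every $y$ with $p(y)p_t(y)>0$, the common factor $\rho^2p(y)p_t(y)w(y)^2$ cancels, leaving

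$$G_1(y)^{2(\rho-1)}\le\big(G_0(y)G_2(y)\big)^{\rho-1}.$$

Since $\rho<1$, this means $G_1(y)^2\ge G_0(y)G_2(y)$. Equality must then hold in the Cauchy–Schwarz inequality on $(y,\infty)$, so

$$p_t\text{ is a positive multiple of }p\text{ almost everywhere on }(y,\infty). \tag{10}$$

Let $y\downarrow t$. For every $t>0$, the function $\ell(x+t)-\ell(x)$ is then almost everywhere constant on $(0,\infty)$. Thus $\ell''=0$ there as a distribution, and $p(x)=Ce^{-cx}$ for almost every $x>0$.

Finally, suppose that $p>0$ on a subset of $(-\infty,0)$ of positive measure. For some $t>0$, the set of $y<0$ with $p(y)p(y-t)>0$ then has positive measure. By (10), $\ell$ is locally integrable on $(-t,\infty)$. This contradicts $O=(0,\infty)$. ∎

**Proof of Lemma 3.2.**

*1. Characteristic functions.* Call a law on $\mathbb R^k$, with characteristic function $\chi$, *good* if some characteristic function $\tilde\chi$ equals $\chi^\rho$ on every open ball centered at $0$ on which $\chi$ has no zero. The power is defined by the continuous logarithm that vanishes at $0$.

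Translates of good laws are good. So are weak limits. Indeed, if $\chi_j\to\chi$, then $\chi_j^\rho\to\chi^\rho$ locally uniformly on any such ball for $\chi$. The limit is continuous at $0$, so the laws belonging to $\tilde\chi_j$ are tight. Any limit point has the required property.

Let $\pi$ have finite support $\{t_i\}$, and let $M\propto p_\pi w\,dx$. Consider

$$T_j=\sum_ic_{ji}\log p_{t_i},\qquad \tilde T_j=\sum_ic_{ji}\log q_{t_i},\qquad\sum_ic_{ji}=0,\qquad 1\le j\le k. \tag{11}$$

For small $\xi$, the weights $\pi(t_i)+\sum_j\xi_jc_{ji}$ are positive and sum to one. By (5), near $0$ the moment generating function of $\tilde T$ under the law proportional to $q_\pi\,d\mu$ is the $\rho$-th power of that of $T$ under $M$. Both are finite near $0$, so both characteristic functions are real analytic. Analytic continuation shows that the law of $T$ is good.

If some points in (11) lie outside the support of $\pi$, give them mass $\varepsilon$, renormalize, and let $\varepsilon\downarrow0$. The corresponding laws $M$ converge in total variation because $p>0$ almost everywhere. A further limit covers every admissible $M$.

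Each $\ell*\varphi$ with $\int\varphi=0$ is a limit in $L^1_{\rm loc}$ of sums (11), and $M$ is absolutely continuous. Hence the law of $v$ under $M$ is good for every $v\in V^k$. Let $\rho S$ have the associated characteristic function $\tilde\chi$.

*2. Laplace transforms.* Let $b$ be the essential infimum of $\langle\xi,v\rangle$. Put $W=\langle\xi,v\rangle-b\ge0$, regarded as a random variable under $M$, and $\tilde W=\rho(\langle\xi,S\rangle-b)$.

The function $L(\zeta)=(\mathbb Ee^{-\zeta W})^\rho$ is analytic near the positive real axis and in a small right half-disc at $0$. It is continuous up to the diameter of that half-disc. Set

$$L_+(\zeta)=\mathbb E\big[e^{-\zeta\tilde W}\mathbf 1_{\tilde W\ge0}\big],\qquad L_-(\zeta)=\mathbb E\big[e^{-\zeta\tilde W}\mathbf 1_{\tilde W<0}\big].$$

These functions are analytic in the right and left half-planes respectively, and continuous up to the imaginary axis.

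By Step 1, $L_-=L-L_+$ on a segment of the imaginary axis around $0$. By Morera's theorem, $L_-$ extends analytically across $0$, and then along the whole positive real axis. By Landau's theorem, its defining integral converges for every $\zeta>0$.

Therefore $\mathbb Ee^{-\zeta\tilde W}=L(\zeta)\le1$ for all $\zeta>0$. Taking $\zeta=1$, and then $\zeta\to\infty$, gives (7). ∎

**Proof of Lemma 3.3.**

*(a)* We may assume $u(x_0)=v(x_0)=0$. Choose a compact interval $N\subset I$ centered at $x_0$ on which $|u'|$ and the density of $M$ are bounded away from zero.

If $s_0>0$ is small and $|s|\le s_0$, then $v-su>0$ on $I$ outside the middle half of $N$. Hence $m(s)=\min_I(v-su)$ is attained at a point $x_s$ of that middle half. The function $v_s=v-su-m(s)$ is nonnegative on $I$ and satisfies $v_s(x)\le C(x-x_s)^2$ on $N$. Consequently

$$\int e^{-Kv_s}dM\ge cK^{-1/2},\qquad K\ge1,\quad|s|\le s_0. \tag{12}$$

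For $s,s+h\in[-s_0,s_0]$ and small $y$, evaluation at $x_s+y$ gives

$$m(s+h)\le m(s)-hu(x_s)-hu'(x_s)y+Cy^2.$$

Take $y=hu'(x_s)/(2C)$, which is allowed after reducing $s_0$. We get

$$m(s+h)\le m(s)-hu(x_s)-ch^2.$$

Thus $-m(s)-cs^2$ has a supporting line at every point and is convex.

Let $S=(S_1,S_2)$ be given by Lemma 3.2 for $(v,u)$, and put $g(s)=S_1-sS_2-m(s)$. By (7) for rational $s$ and continuity, $g\ge0$ on $[-s_0,s_0]$ almost surely. Also $g(s)-cs^2$ is convex. If $s_*$ minimizes $g$, it follows that $g(s)\ge c(s-s_*)^2$, with a nonrandom $c$. Now (7) and (12) give

$$cK^{-\rho/2}\le\int_{-s_0}^{s_0}\Big(\int e^{-Kv_s}dM\Big)^\rho ds=\mathbb E\int_{-s_0}^{s_0}e^{-\rho Kg(s)}ds\le CK^{-1/2}.$$

This fails for large $K$, because $\rho<1$.

*(b)* Apply Lemma 3.2 with $M=P_0$ and $v=e^{ax}(1,\cos bx,\sin bx)$. Put $\Phi(y)=y_1^2-y_2^2-y_3^2$. The vector $v$ lies in the self-dual cone $\{y_1\ge0,\ \Phi(y)\ge0\}$. By (7) for a countable dense set of $\xi$ in this cone, $S$ lies in it almost surely.

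Tilt $M$ by $e^{-v_1}$ and the law of $S$ by $e^{-\rho S_1}$. Let $\bar v$ and $\Sigma$ be the tilted mean and covariance of $v$. Differentiating the logarithm of (7) twice at $\xi=(1,0,0)$ shows that $S$ has tilted mean $\bar v$ and covariance $\Sigma/\rho$.

Since $\Phi(v)=0$, we have $\Sigma_{11}-\Sigma_{22}-\Sigma_{33}=-\Phi(\bar v)$. The tilted expectation of $\Phi(S)$ is therefore

$$(1-1/\rho)\,\Phi(\bar v).$$

The vector $v$ is not confined to one ray, so $\Phi(\bar v)>0$. The expectation is negative, which contradicts $\Phi(S)\ge0$. ∎

**Proof of Proposition 3.2.** Fix a probability density $\varphi_0\in C_c^\infty$ and put $\ell_0=\ell*\varphi_0$. This function is smooth. It is bounded above, since $e^{\ell_0}\le p*\varphi_0$. The law $M_0\propto e^{\ell_0}w\,dx$ is admissible, and its density is locally bounded away from zero.

We determine the monomials in $V+iV$. By translation invariance, if $x^je^{zx}$ belongs to this space, then so do the monomials with the same $z$ and smaller $j$.

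*1. There is at most one nonconstant monomial with real $z$.* Otherwise $V$ contains one of the following pairs $(u,v)$, with $a\ne0$:

$$(x,\ x^2),\qquad(x,\ e^{ax}-ax),\qquad(e^{ax},\ axe^{ax}),$$

$$(e^{ax},\ e^{ax}+e^{bx})\ \text{ with }ab<0,\qquad(e^{ax},\ e^{bx}-e^{ax})\ \text{ with }b/a>1.$$

Each pair contradicts Lemma 3.3(a), with $M=M_0$, $I=\mathbb R$ and $x_0$ the minimizer of $v$. In particular, $V$ is a proper subspace of $C(\mathbb R,\mathbb R)$.

*2. There is no monomial with nonreal $z$.* Suppose that $e^{zx}\in V+iV$, where $z=a+ib$ and $b\neq0$. Since $1\in V$, Lemma 3.3(b) excludes $a=0$. After a reflection, we may assume $a>0$.

Choose $C_0$ so that $g=C_0-\ell_0\ge1$, and let $G(x)=\int_0^xg$. We distinguish two cases according to the growth of $G$.

*Case A: $G(x+1)/G(x)$ is unbounded on $[1,\infty)$.* We construct an admissible law whose support is bounded above.

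Choose $y_j\to\infty$ along which the ratio tends to infinity. Put

$$K_j=\sqrt{G(y_j)G(y_j+1)},\qquad\varepsilon_j=y_j/K_j.$$

Since $y_j\le G(y_j)$, we have $\varepsilon_j\to0$. For large $j$, let

$$\pi_j=\varphi_0*\big((1-\varepsilon_j)\delta_0+\varepsilon_j\pi_{[-y_j,0]}\big).$$

Then

$$\log p_{\pi_j}(x)=(1-\varepsilon_j)\ell_0(x)+\varepsilon_jC_0-\frac{G(x+y_j)-G(x)}{K_j}.$$

By Helly's theorem, a subsequence of $G(\cdot+y_j)/K_j$ converges pointwise to a nondecreasing function $h$ with values in $[0,\infty]$. It vanishes on $(-\infty,0]$ and is infinite on $[1,\infty)$.

Along this subsequence, $p_{\pi_j}\to e^{\ell_0-h}$ pointwise. The arithmetic–geometric mean inequality gives $\int(p_{\pi_j}-e^{\ell_0})_+\,dx\le\varepsilon_j$, so the convergence also holds in $L^1$. Thus $M\propto e^{\ell_0-h}w\,dx$ is admissible. It is carried by $I=(-\infty,x_1]$, where $x_1=\sup\{x:h(x)<\infty\}$. Its density is locally bounded away from zero in the interior of $I$.

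Pick $x_0\in(x_1-1/|b|,x_1)$. Choose a complex $\omega\ne0$ such that $v(x)=\operatorname{Re}(\omega e^{zx})$ has a local minimum at $x_0$. The successive extrema of $v$ alternate in sign and grow geometrically in modulus. None lies in $(x_0,x_1]$, and $v\to0$ at $-\infty$. Hence $v$ has the minimum property required in Lemma 3.3(a).

The function $u=v'$ belongs to $V$, is bounded on $I$, and satisfies $u'(x_0)=-|z|^2v(x_0)>0$. This contradicts Lemma 3.3(a).

*Case B: $G(x+1)/G(x)$ is bounded on $[1,\infty)$.* Then

$$\Gamma(\zeta)=\int_0^\infty g(x)e^{-\zeta x}dx$$

has a finite abscissa of convergence $\beta\ge0$. We show that $\beta\ge a$ and $e^{\beta x}\in V$.

Let $V^\perp$ be the space of compactly supported complex measures that annihilate $V$. It is nonzero by Step 1 and the Hahn–Banach theorem. For $\tau\in V^\perp$, the entire function $\hat\tau(\zeta)=\int e^{\zeta y}\tau(dy)$ vanishes at $z$.

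Suppose that $\beta<a$, and fix $a'\in(\beta,a)$. Since $\ell_+\le p$ and $\ell_-*\varphi_0\le C+g$,

$$\int_0^\infty|\ell(x)|e^{-a'x}dx<\infty. \tag{13}$$

Choose a nonzero $\tau\in V^\perp$ for which the zero of $\hat\tau$ at $z$ has the least possible order. Define

$$\tau_1(dy)=\Big(\int_{(y,\infty)}e^{z(y'-y)}\tau(dy')\Big)dy.$$

This measure has compact support because $\hat\tau(z)=0$. Fubini's theorem gives $\int(\psi'-z\psi)\,d\tau_1=\int\psi\,d\tau$ for every smooth $\psi$. In particular, $\hat\tau_1(\zeta)=\hat\tau(\zeta)/(\zeta-z)$.

Let $\psi$ be one of the functions whose closure defines $V$, and put $\Psi(x)=\int\psi(x+y)\tau_1(dy)$. As $V$ is translation invariant, $\Psi'-z\Psi=0$. So $\Psi$ is a multiple of $e^{zx}$. But (13) gives $\int_0^\infty|\Psi|e^{-a'x}dx<\infty$, which forces $\Psi=0$. Hence $\tau_1\in V^\perp$, contrary to the choice of $\tau$. We conclude that $\beta\ge a>0$.

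Now take any $\tau\in V^\perp$. Differences of translates of $g$ belong to $V$, so $\int g(x+y)\tau(dy)$ is a constant $\kappa$. Taking Laplace transforms gives, for $\operatorname{Re}\zeta>\beta$,

$$\hat\tau(\zeta)\Gamma(\zeta)=\frac\kappa\zeta+\int\!\!\int_0^ye^{\zeta(y-x)}g(x)\,dx\,\tau(dy).$$

The right side is analytic at $\beta$, whereas $\Gamma$ is singular there by Landau's theorem. Thus $\hat\tau(\beta)=0$ for all $\tau\in V^\perp$. The Hahn–Banach theorem gives $e^{\beta x}\in V$.

If $\beta=a$, this contradicts Lemma 3.3(b). If $\beta>a$, let $x_0$ minimize $e^{\beta x}-e^{ax}$, and take

$$u(x)=e^{\beta x},\qquad v(x)=e^{\beta x}-e^{ax}\cos b(x-x_0).$$

Then $v\ge e^{\beta x}-e^{ax}$, with equality at $x_0$. This contradicts Lemma 3.3(a) with $M=M_0$ and $I=\mathbb R$.

*3. Conclusion.* By Schwartz's theorem, $V$ is contained in $\operatorname{span}\{1,x\}$ or in $\operatorname{span}\{1,e^{ax}\}$ for some $a\ne0$. For every test function $\varphi$, we have $\ell'*\varphi=\ell*\varphi'\in V$. Since $V$ is finite-dimensional, the distribution $\ell'$ itself belongs to $V$. Integration finishes the proof. ∎

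**Proof of Theorem 3.1.** If $O\ne\mathbb R$, Proposition 3.1 gives the third family. If $O=\mathbb R$, apply Proposition 3.2. In the quadratic case, integrability of $e^\ell$ gives a normal density. In the other case it forces $c_2<0$ and $c_1/a>0$. This is the second family, with $\sigma=1/a$ and $\nu=c_1/a$.

For the converse, let $w=1$ and $\bar t=\int t\,d\pi$. Direct integration shows that $-\log H_{\mathcal P}(\pi)$ equals, in the three cases,

$$\frac1{2\sigma^2}\int(t-\bar t)^2d\pi,\qquad\nu\log\int e^{-(t-\bar t)/\sigma}d\pi,\qquad\max_{t\in\operatorname{supp}\pi}\frac{t-\bar t}\sigma. \tag{14}$$

These expressions are multiplied by $\rho$ under the respective substitutions

$$\sigma\mapsto\sigma/\sqrt\rho,\qquad\nu\mapsto\rho\nu,\qquad\sigma\mapsto\sigma/\rho. \tag{15}$$

This produces the required fractions. ∎

**Proof of Corollary 3.1.** Restricting to the translates of each member, we see that every member is in the list of Theorem 3.1. Take $p,\tilde p\in\mathfrak F$. The proof of Lemma 3.1 is unchanged if $\pi$ also gives mass to finitely many translates of $\tilde p$.

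Suppose first that one of the two, say $p$, is exponential. After a reflection, it lives on a right half-line. Translate $\tilde p$ so that the supports overlap in an interval. The argument for (10), with $\tilde p$ in place of $p_t$, makes $\tilde p$ proportional to $p$ on a right half-line. Among the three families, only the translates of $p$ have this property.

Otherwise both densities are positive everywhere. The sums (11) may then involve translates of both, so Lemmas 3.2 and 3.3 apply to the span of their two spaces $V$ and $\log(p/\tilde p)$. Unless $\tilde p$ is a translate of $p$, this span contains two different nonconstant monomials with real exponents. Step 1 of the proof of Proposition 3.2 excludes that. ∎

**Proof of Theorem 3.2.** Assume (4). We first check that $\log Y$ has a density satisfying (A2) when $U$ has a density.

In that case $\mathcal Q$ is continuous in total variation, and by (4) so is $\mathcal P$. The law of $\log Y$ is then the total variation limit of its convolutions with narrow uniform densities. It therefore has a density $p$.

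Let $r$ be the density of $\log U$. The density $q=p*r$ of $\log(UY)$ dominates the continuous, nonzero function $\min(p,1)*\min(r,1)$. Hence $q$ satisfies (A2). Now (A2) for $q$ means that $\int q_{\pi_J}>0$ for some $J$, and likewise for $p$. By (5), it holds for one density exactly when it holds for the other.

So under either assumption of the theorem, both $p$ and $q$ satisfy (A2). By Theorem 3.1, $p$ belongs to one of the three families. It then has a $\rho/2$-fraction, which is a $1/2$-fraction of $\mathcal Q$. Thus $q$ also belongs to one of the three families.

The expressions (14) determine the density up to translation. To see this, take $\pi=\frac23\delta_0+\frac13\delta_t$. The first expression is then quadratic in $t$. The second has nonzero quadratic and cubic Taylor coefficients, which determine $\nu$ and $\sigma$. The third is piecewise linear, and its two slopes determine $\sigma$.

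Consequently $q$ is obtained from $p$ by (15) and a translation. None of the three characteristic functions has a real zero, so $p$ and $q$ determine the law of $\log U$.

It remains to verify that the listed noises produce (15), which also proves the converse. In the first row, the variances add to $1/\rho$. In the second, $U_0Y_0$ is Gamma$(\rho\nu)$. In the third,

$$\mathbb E(U_0Y_0)^s=\Big(\rho+(1-\rho)\frac\rho{\rho+s}\Big)\frac1{1+s}=\frac\rho{\rho+s},$$

so $U_0Y_0$ is Beta$(\rho,1)$. ∎

**Proof of Proposition 3.3.** A Gaussian family has a $\rho$-fraction, obtained by dividing its covariance by $\rho$.

Conversely, suppose that a fraction exists. The function $\ell$ is locally integrable and tempered. The proofs of Lemma 3.2 and Lemma 3.3(b) apply unchanged on $\mathbb R^d$. Hence $V$ cannot contain both $\cos\langle\xi,x\rangle$ and $\sin\langle\xi,x\rangle$ for any $\xi\ne0$.

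For $\tau\in V^\perp$, the distribution $\int\ell(\cdot+y)\tau(dy)$ is constant. Taking Fourier transforms, we find that $\int e^{i\langle\xi,y\rangle}\tau(dy)=0$ at every nonzero $\xi$ in the support of the Fourier transform of $\ell$. By the Hahn–Banach theorem, such a $\xi$ would put both trigonometric functions in $V$.

The support is therefore contained in $\{0\}$, and $\ell$ is a polynomial. The growth condition bounds its degree by three. Integrability of $e^\ell$ then makes it quadratic with a negative definite leading part. ∎

**Proof of Theorem 4.1.** By Theorem 3.2, it is enough to show that two experiments are equivalent if and only if all their values (8) agree.

Fix $k$ parameter values, with densities $h_1,\dots,h_k$. Let $\Lambda$ be the image of the measure with density $\sum_i h_i$ under

$$y=(h_1,\dots,h_k)\Big/\sum_i h_i.$$

This is the standard measure of the restricted experiment. Two experiments are equivalent exactly when all their standard measures agree [15], and $\Lambda$ clearly determines (8).

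Conversely, let $a\in\mathbb R^k$ be small with $\sum_i a_i=0$. For $|s|\le1$, use the two priors with weights $1/k+sa_i\pm a_i$. Then

$$\boldsymbol{abc}=\int\frac{\langle a,y\rangle^2}{1/k+s\langle a,y\rangle}\,\Lambda(dy).$$

Expansion in $s$ gives all moments of order at least two of the bounded variable $\langle a,y\rangle$. Its moments of order zero and one are $k$ and $0$. Since $\sum_i y_i=1$, the Cramér–Wold theorem shows that these values determine $\Lambda$. ∎

**Proof of Theorem 4.2.** Censoring is a randomization, so $\mathcal P\succeq\mathcal Q$ and $R_-\ge1$.

If $\mathcal Q^m\succeq\mathcal P^n$ and $\mathcal P^{n'}\succeq\mathcal Q^{m'}$, then $H_{\mathcal Q}^{mn'}\le H_{\mathcal Q}^{m'n}$. Since $UY$ has a density, $H_{\mathcal Q}$ takes a value in $(0,1)$. Hence $m'/n'\le m/n$, and $R_-\le R_+$.

For the listed pairs, $\mathcal P$ has an $s$-fraction for every $s>0$. A larger fraction is equivalent to the product of a smaller one with another experiment, so it is at least as informative. This gives $R_-=R_+=1/\rho$.

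Conversely, suppose that $R_-=R_+=R<\infty$. Passing to the limit in the Hellinger inequalities gives $H_{\mathcal Q}^R=H_{\mathcal P}$. If $R>1$, Theorem 3.2 applies with $\rho=1/R$.

It remains to exclude $R=1$. In that case $\log Y$ has a density $p$, as in the proof of Theorem 3.2. Put $\epsilon=\log U$ and $q(x)=\mathbb E\,p(x-\epsilon)$. The Cauchy–Schwarz inequality gives

$$\sqrt{q(x)q(x')}\ge\mathbb E\sqrt{p(x-\epsilon)p(x'-\epsilon)}.$$

Equality of the two-point Hellinger transforms forces equality for almost all $(x,x')$. Thus $p(x-\epsilon)=q(x)\,h(\epsilon)$ almost everywhere, for some function $h$. Integration in $x$ gives $h(\epsilon)=1$. A probability density has no nonzero period, so $\epsilon$ is constant. This contradicts the assumption on $U$. ∎
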